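\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{In-Context Operator Learning under Mesh Refinement:\\ Optimal Rates and the Limits of Task Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well one linear attention head can learn elliptic solution operators in-context when the discretization is refined together with the prompt length $n$. For smooth periodic coefficients we determine the optimal exponent in every space dimension. The squared $H^1$ error is $n^{-1+o(1)}$ in dimensions one and two, and in higher dimensions for sufficiently regular sources. One choice of weights achieves this for all smooth coefficients, and weights tuned to a single known operator have the same exponent. Our construction answers low-frequency queries by extrapolating from high frequencies of the prompt. We also find the exact, slower rates for the usual plug-in weights, for translation-equivariant weights, and for merely bounded coefficients. Finally, we prove that beating the plug-in rate forces the worst-case error under task shifts to diverge. Pre-trained transformers on fine meshes therefore fail out of domain, even if the tasks satisfy the centralizer condition for diversity at every resolution.
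\end{abstract}

\section{Introduction}
In-context learning (ICL) lets a fixed network solve a new differential equation after reading a few pairs of sources and solutions \cite{yang}. Cole, Lu, Xu and Zhang \cite{clxz} developed a theory of this ability for a one-layer linear transformer. The equation is discretized with $d$ unknowns, and a prompt of $n$ pairs $(x_i,y_i)$ with query $x_{n+1}$ yields the prediction
\begin{equation}\label{eq:tf}
y^\theta=\sP\Big(\frac1n\sum_{i=1}^n y_ix_i^T\Big)\sQ\,x_{n+1},\qquad \theta=(\sP,\sQ).
\end{equation}
Let $\Sigma$ be the covariance of the $x_i$. If the ratios of the training matrices have trivial centralizer, then $(I,\Sigma^{-1})$ is, up to scaling, the only minimizer of the risk at $n=\infty$. These \emph{plug-in} weights solve every linear system, so diverse training tasks lead to out-of-domain (OOD) generalization.

This argument fixes $d$ and then lets $n\to\infty$. For a PDE, however, $d$ must grow if the error is to vanish, and the plug-in weights have variance of order $d/n$. We therefore ask:
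\begin{quote}
\emph{When the mesh is refined with the prompt, what is the best rate that \eqref{eq:tf} can achieve, and does task diversity still select weights that generalize?}
\end{quote}

\subsection{Our contributions}
We work on the $D$-dimensional torus with source covariance $(1-\Delta)^{-\alpha}$, and put $\gamma=\alpha+1$.
\begin{enumerate}
\item \textbf{(Optimal rate):} For smooth coefficients and fine meshes, the optimal error is $n^{-\min\{1,\,2\gamma/D-1\}+o(1)}$. The upper bound uses explicit weights that do not depend on the task distribution. The lower bound holds for each individual operator; see Theorem \ref{thm:rate}.
\item \textbf{(What this rate requires):} Without bounds on the derivatives of the coefficients, a truncated plug-in is minimax optimal. Translation-equivariant weights also lose a power of $n$, even when the task distribution is translation invariant; see Theorems \ref{thm:rough} and \ref{thm:mult}.
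\item \textbf{(Limits of task diversity):} Weights with bounded worst-case OOD error cannot beat the plug-in rate. For $\gamma>D$, the OOD error of the empirical risk minimizer diverges once $d\gg n^{D/(2\gamma+2)}$, however diverse the smooth training family is; see Theorem \ref{thm:ood}, Corollary \ref{cor:erm} and Proposition \ref{prop:div}.
\end{enumerate}
The table lists the exact rates on sufficiently fine meshes when $\gamma>D$.
\begin{center}
\begin{tabular}{llll}
\hline
Coefficients & Weights & Best risk & $D=1$, $\alpha=2$\\
\hline
bounded & arbitrary & $n^{-1+D/(2\gamma)}$ & $n^{-5/6}$\\
smooth & $\sP=I$, or bounded OOD error & $n^{-1+D/(2\gamma)}$ & $n^{-5/6}$\\
smooth & translation equivariant & $n^{-1+D/(2\gamma+2)}$ & $n^{-7/8}$\\
smooth & arbitrary & $n^{-1+o(1)}$ & $n^{-1+o(1)}$\\
\hline
\end{tabular}
\end{center}

\subsection{Related work}
\paragraph{ICL of linear systems and operators} The closest work is \cite{clxz}, from which we take the architecture, the risk identity and the centralizer condition. Its approximation bound uses $\sP=I$. For a one-dimensional Dirichlet problem with finite elements, its Corollary 2 contains the terms $d^{-2}+d^2/m$, where $m$ is the test prompt length, and so gives $m^{-1/2}$ at the best $d$. Cole, Lu and Sehgal \cite{cls} prove that discretized random Schr\"odinger operators have trivial centralizer with high probability, and suggest that models trained on them transfer to arbitrary linear problems. We use their worst-case OOD error. Mishra, Patel and Tewari \cite{mpt} relate continuum transformers to operator gradient descent, using value weights that are scalar on the labels. For scalar labels, optimal weights and scaling laws are studied in \cite{zfb,blp}. There $\sP$ is a number, and the mechanism found here is unavailable.

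\paragraph{Robustness and symmetry} Gatmiry et al.\ \cite{gatmiry} construct covariate distributions for which some deep minimizer has a large OOD error. Our result concerns one layer, task shifts, and all minimizers. Symmetry breaking caused by a rank constraint on a head is studied in \cite{chlon}. We impose no rank constraint, and the cause is the sampling noise of the prompt.

\paragraph{Operator recovery} Estimators not of the form \eqref{eq:tf} can learn elliptic operators from noiseless data at superalgebraic rates \cite{so,csa}. Our lower bounds therefore describe the architecture and not the information in the prompt. We use several classical ideas: probing a banded matrix with well-separated columns \cite{cpr}, probing based on symbol expansions \cite{cd}, and Richardson extrapolation. The proof of Theorem \ref{thm:mult} uses the P\'olya urn flow of Levin and Peres \cite{lp}.

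\section{Problem set-up}

\subsection{In-context learning of elliptic operators}
Give $\mathbb T^D=(\R/2\pi\Z)^D$ its normalized measure. Write $e_k=e^{\mathrm ik\cdot x}$, $\jb k=(1+|k|^2)^{1/2}$ and $\Lambda=(1-\Delta)^{1/2}$, so that $\|u\|_{H^1}=\|\Lambda u\|$. A task is the solution operator $T=L^{-1}$ of
\[
Lu=-\nabla\cdot(a\nabla u)+Vu=f,
\]
where $a$ is a real symmetric matrix field.

\begin{assumption}\label{ass}
For a fixed $\mu>1$, the coefficients are measurable and satisfy $\mu^{-1}I\preceq a\preceq\mu I$ and $\mu^{-1}\le V\le\mu$. The sources are independent draws from $\mathcal N(0,\Lambda^{-2\alpha})$, with $\alpha>D/2$.
\end{assumption}

We adopt Assumption \ref{ass} throughout and let $\T_{\rm all}$ be the set of tasks it allows. Put
\[
\gamma=\alpha+1,\qquad \beta=\frac{2\gamma}{D}-1>0.
\]
The condition on $\alpha$ says that the covariance is trace class. It implies $\gamma>D$ when $D\le2$.

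\begin{definition}
A set $\T\subset\T_{\rm all}$ is a \textbf{smooth family} if its coefficients $(a,V)$ form a bounded subset of $C^r$ for every $r$.
\end{definition}

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert--Schmidt norm, and $s_1\ge s_2\ge\cdots$ are the singular values. Implicit constants may depend on $D,\alpha,\mu$, the smooth family, and any fixed $\epsilon$ or order of expansion. They never depend on $n$, $d$ or $\theta$.

\subsection{Linear transformer architecture}
For $\kappa\ge1$, let $\mx_d$ be the space of real trigonometric polynomials with frequencies $|k|\le\kappa$. It has dimension $d\asymp\kappa^D$ and carries the $L^2$ inner product. Let $\Pi$ be the projection onto $\mx_d$, and let $T_d=\Pi T\Pi$. Following the encoder--decoder scheme of \cite{clxz}, the prompt consists of $x_i=\Pi f_i$ and $y_i=T_dx_i$, so $\Sigma=\Lambda^{-2\alpha}|_{\mx_d}$.

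The weights in \eqref{eq:tf} are real linear maps on $\mx_d$, and $\|\theta\|=\max\{\|\sP\|,\|\sQ\|\}$. We extend them complex-linearly, and by zero on the unresolved modes. Training in \cite{clxz} takes place in a ball large enough to contain $(I,\Sigma^{-1})$. Here the radius $\jb\kappa^{2\alpha}$ plays that role, and all weights constructed below lie in this ball.

\subsection{Generalization of ICL}
The \textbf{risk} and the \textbf{total error} on a task $T$ are
\[
\mr_n(\theta;T)=\E\|y^\theta-T_dx_{n+1}\|_{H^1}^2,\qquad
\me_n(\theta;T)=\E\|y^\theta-Tf_{n+1}\|_{H^1}^2.
\]
Their difference is a nonnegative discretization error that does not depend on $\theta$; see \eqref{eq:total}. As in \cite{cls}, the \textbf{OOD error} is a supremum over the unit ball of linear tasks:
\[
\Err_m(\theta)=\sup_{\|T'\|_{L^2\to H^1}\le1}\mr_m(\theta;T'),\qquad \Err(\theta)=\inf_{m\ge1}\Err_m(\theta).
\]
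A lower bound on $\Err$ thus applies to test prompts of every length.

\section{Main results}

\subsection{In-domain generalization}
The natural baseline is the \emph{truncated plug-in} $\theta^\circ$. It has $\sP=I$, while $\sQ=\Sigma^{-1}$ on the modes $|k|\le n^{1/(2\gamma)}$ and $\sQ=0$ on the others. Its risk has order
\begin{equation}\label{eq:psi}
\psi(n,d)=\frac{\min\{d,\;n^{D/(2\gamma)}\}}{n}.
\end{equation}
By Lemma \ref{lem:sv} below, no choice of $\sQ$ improves on this order if $\sP=I$. Our main theorem shows what happens when $\sP$ is free.

\begin{theorem}\label{thm:rate}
For every $\epsilon>0$, $n$ and $d$, there are weights $\theta$ with $\|\theta\|\le\jb\kappa^{2\alpha}$ such that, for every smooth family $\T$,
\[
\sup_{T\in\T}\me_n(\theta;T)\lesssim n^{\epsilon}\Big(\frac1n+\frac1{\min\{n,d\}^{\beta}}\Big).
\]
Conversely, $\me_n(\theta;T)\gtrsim n^{-1}+\min\{n,d\}^{-\beta}$ for every $\theta$ and every $T\in\T_{\rm all}$.
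\end{theorem}

For $\gamma\ge D$ and $d\ge n^{1/\beta}$, the optimal error is therefore $n^{-1+o(1)}$, with no penalty for further refinement. At the level of exponents, an infinite-dimensional family of equations is no harder than one known equation. For $D=1$ the weights commute with $x\mapsto-x$. By restriction to odd functions, the upper bound also covers the Dirichlet problem on $(0,\pi)$ in the sine basis, provided that $a$ and $V$ have smooth even periodic extensions.

Some control of the derivatives of the coefficients is necessary.

\begin{theorem}\label{thm:rough}
We have $\inf_\theta\sup_{T\in\T_{\rm all}}\mr_n(\theta;T)\asymp\psi(n,d)$, and $\theta^\circ$ attains this order.
\end{theorem}

We next consider \textbf{equivariant} weights, for which $\sP$ and $\sQ$ commute with translations. These are the Fourier multipliers, a standard parameterization of continuum attention \cite{mpt}.

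\begin{theorem}\label{thm:mult}
\leavevmode
\begin{enumerate}
\item Let $T$ have smooth coefficients, with $a$ scalar and not constant along any direction. Then every equivariant $\theta$, at every resolution, satisfies $\me_n(\theta;T)\gtrsim n^{-1+D/(2\gamma+2)}$. The constant may depend on $T$.
\item If $\gamma>D$, there is an equivariant $\theta$ with $\|\theta\|\le\jb\kappa^{2\alpha}$ such that, uniformly on every smooth family,
\[
\mr_n(\theta;T)\lesssim n^{-1+D/(2\gamma+2)},\qquad \me_n(\theta;T)\lesssim n^{-1+D/(2\gamma+2)}+d^{-\beta}.
\]
\end{enumerate}
\end{theorem}

For example, let the task be a uniformly random translate of an operator from item 1. The training problem is then translation invariant, and equivariant weights have the same error on all translates. If $\gamma\ge D$ and $d\ge n$, they miss the optimum by a factor of at least $n^{D/(2\gamma+2)-o(1)}$. For large $n$, every optimal choice of weights must break the symmetry.

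\subsection{Out-of-domain generalization}
The weights of Theorem \ref{thm:rate} transfer between smooth elliptic families. They do not transfer to general linear tasks, and the next theorem shows that no equally accurate weights do.

\begin{theorem}\label{thm:ood}
For every $\theta$ and every $T$ in a smooth family,
\[
\big(1+\Err(\theta)\big)^{\gamma}\,\mr_n(\theta;T)\gtrsim\psi(n,d).
\]
This remains true if the supremum defining $\Err$ is restricted to tasks of rank one. On the other hand, $\Err_n(\theta^\circ)\to0$ as $n\to\infty$, uniformly in $d$.
\end{theorem}

Thus $\psi$ is exactly the best in-domain rate compatible with worst-case OOD generalization. Improving on it by an unbounded factor, even on one smooth task, makes the OOD error diverge.

\section{Application to pre-trained transformers}
Let $P_\T$ be a probability measure on a smooth family. Draw $N$ independent tasks from $P_\T$, each with its own prompt and query. Let $\mr_{n,N}(\theta)$ be the average of the losses $\|y^\theta-T_dx_{n+1}\|_{H^1}^2$, and let
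\begin{equation}\label{eq:erm}
\widehat\theta\in\operatorname*{arg\,min}_{\|\theta\|\le M}\mr_{n,N}(\theta),\qquad M\ge\jb\kappa^{2\alpha},\quad N\ge n^4M^{22}.
\end{equation}
We have not tried to optimize the requirement on $N$.

\begin{corollary}\label{cor:erm}
Fix $\epsilon>0$. With probability $1-O(1/n)$,
\[
\E_{T\sim P_\T}\,\me_n(\widehat\theta;T)\lesssim n^\epsilon\big(n^{-1}+\min\{n,d\}^{-\beta}\big).
\]
Moreover, $\Err(\widehat\theta)\to\infty$ in probability as $n\to\infty$ in each of the following cases:
\begin{enumerate}
\item $\gamma>D$ and $d/n^{D/(2\gamma+2)}\to\infty$;
\item $\gamma$ is arbitrary and $d\ge n^{D/(2\gamma)+\delta}$ for a fixed $\delta>0$.
\end{enumerate}
\end{corollary}

The corollary applies however diverse the smooth tasks are. In our notation, the centralizer condition of \cite{clxz} says that only scalars commute with all the matrices $(T_d)^{-1}T'_d$, for $T,T'\in\operatorname{supp}P_\T$.

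\begin{proposition}\label{prop:div}
Suppose that $\operatorname{supp}P_\T$ contains $(1-\Delta+tv)^{-1}$ for all small $t$ and all $v\in\{1,\cos x_i,\sin x_i:1\le i\le D\}$. Then the centralizer condition holds at every resolution. For each fixed $d$, $\Err(\widehat\theta)\to0$ in probability as $n\to\infty$.
\end{proposition}

The last assertion is the version of \cite[Corollary 1]{clxz} for our setting. For one and the same task distribution, the OOD error therefore tends to zero on each fixed mesh and to infinity under slow refinement. When $D=1$ and $\alpha=2$, keeping it bounded requires training prompts of length $n\gtrsim d^8$. The discretization and sampling errors of the plug-in already balance at $n\asymp d^6$.

\section{Proofs of main results}
We first normalize inputs and outputs. Put
\[
S=\Lambda T\Lambda,\quad B=S\Lambda^{-\gamma},\quad S_d=\Pi S\Pi,\quad B_d=\Pi B\Pi,\quad
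P=\Lambda\sP\Lambda^{-1},\quad Q=\Lambda^{-\alpha}\sQ\Lambda^{-\alpha}.
\]
Write $x_i=\Lambda^{-\alpha}z_i$, with $z_i$ standard Gaussian in $\mx_d$, and let $X_n=\frac1n\sum_{i\le n}z_iz_i^T$. Then $\Lambda y^\theta=PB_dX_nQz_{n+1}$. For symmetric $Y$ we have $\E X_nYX_n=Y+\frac1n(Y+\operatorname{Tr}(Y)I)$ \cite[Lemma 8]{clxz}. Hence
\begin{align}
\mr_n(\theta;T)&=\|PB_dQ-B_d\|_F^2+\tfrac1n\big(\|PB_dQ\|_F^2+\|PB_d\|_F^2\|Q\|_F^2\big),\label{eq:risk}\\
\me_n(\theta;T)&=\E\|PB_dX_nQ-B\|_F^2=\mr_n(\theta;T)+\|B-B_d\|_F^2.\label{eq:total}
\end{align}
Equivalently, $\me_n$ is given by \eqref{eq:risk} with the first term replaced by $\|PBQ-B\|_F^2$. We call the first term the bias and the remainder the variance. Both formulas hold for any bounded $T:L^2\to H^1$.

For $T\in\T_{\rm all}$, ellipticity gives $\mu^{-1}I\preceq S\preceq\mu I$. The same holds for $S_d$ on $\mx_d$. Therefore
\begin{equation}\label{eq:weyl}
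s_j(B)\asymp j^{-\gamma/D}\quad(j\ge1),\qquad s_j(B_d)\asymp j^{-\gamma/D}\quad(1\le j\le d).
\end{equation}
Minimizing $\|Y-B_d\|_F^2+\frac1n\|Y\|_F^2$ over $Y$ also gives
\begin{equation}\label{eq:floor}
\mr_n(\theta;T)\ge\frac{\|B_d\|_F^2}{n+1}\gtrsim\frac1n.
\end{equation}

Smoothness enters only through the following form of the classical symbol expansion, which is proved in Appendix \ref{app}. Write $Se_k=\sum_\ell\sigma(k,\ell)e_{k+\ell}$.

\begin{lemma}\label{lem:symbol}
Let $\T$ be a smooth family and let $J,r\ge1$ be integers. For each $T\in\T$, unit vector $\omega$ and $\ell\in\Z^D$, there is a polynomial $\pi_{\omega,\ell}$ of degree less than $J$ such that, uniformly in $T,k,\ell$,
\[
|\sigma(k,\ell)|\lesssim\jb\ell^{-r},\qquad
\big|\sigma(k,\ell)-\pi_{k/|k|,\ell}(1/|k|)\big|\lesssim|k|^{-J},
\]
the second bound being for $k\ne0$. Moreover, $\pi_{\omega,\ell}(0)$ is the $\ell$-th Fourier coefficient of $1/(\omega^Ta\omega)$.
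\end{lemma}

Let $B^R$ be the part of $B$ on the diagonals $|\ell|\le R$. Use $\jb{k+\ell}\le\sqrt2\jb k\jb\ell$ and sum the operator norms of the diagonals. On a smooth family this gives, for every $r$,
\begin{equation}\label{eq:band}
\|\Lambda^\gamma B\|\lesssim1,\qquad \|\Lambda^\gamma(B-B^R)\|\lesssim R^{-r}.
\end{equation}

\paragraph{Idea of the construction} Suppose that $S$ were multiplication by a trigonometric polynomial of degree $R$, so that $\sigma(k,\ell)$ did not depend on $k$. Let $Q$ send $e_k$ to a small multiple of $e_{4Rk}$. The responses to different $k$ then occupy disjoint frequency bands, and $P$ can rescale each band and shift it back. For $\gamma>D$ this achieves $PBQ=B$ in the continuum, with $\|Q\|_F\|PB\|_F<\infty$. It works because $Q$ is injective without being onto, which is impossible on a fixed mesh. For an elliptic operator, $\sigma$ does depend on $k$. We recover it by extrapolating from $J$ frequencies on the ray through $k$.

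\begin{proof}[Proof of Theorem \ref{thm:rate}]
The operator $PB_dX_nQ$ has rank at most $\min\{n,d\}$. By \eqref{eq:total}, \eqref{eq:weyl} and the Eckart--Young theorem, $\me_n\gtrsim\min\{n,d\}^{-\beta}$. Together with \eqref{eq:floor}, this proves the lower bound.

For the upper bound, fix an integer $J$ that is large in terms of $\epsilon,D,\gamma$. Set
\[
K=n^{1/J},\qquad R=\lceil n^{1/J^3}\rceil,\qquad K_*=\frac{\min\{\kappa,n^{1/D}\}}{9J^2R}.
\]
If $K_*\le K$, then $\min\{n,d\}\lesssim(RK)^D$. The claimed bound is then at least a constant, and $\theta=0$ works. The same choice handles bounded $n$. So assume that $n$ is large and $K_*>K$, and let $\mathcal H=\{k\in\Z^D:K<|k|\le K_*\}$.

\emph{Step 1: disjoint bands.} Write $k\in\mathcal H$ as $gk_0$, where $g\ge1$ is the greatest common divisor of its coordinates. Define
\[
\xi_k=4R(Jg+1)k_0=\lambda_kk,\qquad 4RJ\le\lambda_k\le8RJ.
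\]
The points $j\xi_k$, for $k\in\mathcal H$ and $1\le j\le J$, are distinct. Indeed, $j\xi_k$ determines $k_0$ and the integer $j(Jg+1)$. The residue of this integer modulo $J$ determines $j$, and hence $g$.

These points lie in $4R\Z^D$, so the closed balls of radius $R$ around them are disjoint. The balls avoid the ball of radius $K+R$ at the origin, because $4RK>K+2R$. All these balls consist of resolved frequencies, because $8J^2RK_*+R\le\kappa$.

\emph{Step 2: extrapolation.} Define the Lagrange weights
\[
w_{k,j}=\prod_{1\le i\le J,\ i\ne j}\frac{\lambda_k-1/i}{1/j-1/i},\qquad |w_{k,j}|\lesssim R^{J-1}.
\]
Every polynomial $\pi$ of degree less than $J$ satisfies $\sum_jw_{k,j}\pi(t/(j\lambda_k))=\pi(t)$. The points $j\xi_k$ have the same direction as $k$, so Lemma \ref{lem:symbol} gives
\begin{equation}\label{eq:extrap}
\Big|\sum_{j=1}^Jw_{k,j}\sigma(j\xi_k,\ell)-\sigma(k,\ell)\Big|\lesssim R^{J-1}(R|k|)^{-J}+|k|^{-J}\lesssim K^{-J}=\frac1n.
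\end{equation}

\emph{Step 3: the weights.} Put $Qe_k=e_k$ for $|k|\le K$, and $Pe_k=e_k$ for $|k|\le K+R$. For $k\in\mathcal H$, $1\le j\le J$ and $|\ell|\le R$, put
\begin{equation}\label{eq:weights}
Qe_k=\jb k^{-\gamma/2}\sum_{i=1}^Je_{i\xi_k},\qquad
Pe_{j\xi_k+\ell}=\jb k^{-\gamma/2}\jb{j\xi_k}^{\gamma}\,w_{k,j}\,e_{k+\ell}.
\end{equation}
All other columns are zero. Step 1 shows that this defines operators on the resolved modes. They are real, since $\xi_{-k}=-\xi_k$ and $w_{-k,j}=w_{k,j}\in\R$.

The columns of $Q$ are orthogonal, so $\|Q\|\le\sqrt J$. Let $Z=\sum_{|k|\le n^{1/D}}\jb k^{-\gamma}$. Since $\jb{j\xi_k+\ell}\asymp\jb{j\xi_k}$, we have
\begin{equation}\label{eq:norms}
\|Q\|_F^2\lesssim K^DZ,\qquad \|P\Lambda^{-\gamma}\|_F^2\lesssim R^{D+2J}Z,\qquad \frac{Z^2}{n}\lesssim(\log n)^2\big(n^{-1}+n^{-\beta}\big).
\end{equation}

\emph{Step 4: the error.} By \eqref{eq:band}, $\|PB_d\|_F\lesssim\|P\Lambda^{-\gamma}\|_F$. The variance is therefore $O(K^DR^{D+2J}Z^2/n)$.

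For the bias, \eqref{eq:band} and \eqref{eq:norms} with a sufficiently large fixed $r$ give
\[
\|P(B-B^R)Q\|_F+\|B-B^R\|_F\lesssim R^{-r}\big(\|P\Lambda^{-\gamma}\|_F+1\big)\lesssim\frac1n.
\]
It remains to compare the columns of $PB^RQ$ and $B^R$. They agree for $|k|\le K$. For $k\in\mathcal H$,
\[
PB^RQe_k=\jb k^{-\gamma}\sum_{|\ell|\le R}\Big(\sum_{j=1}^Jw_{k,j}\sigma(j\xi_k,\ell)\Big)e_{k+\ell}.
\]
By \eqref{eq:extrap}, these columns contribute $O(R^D/n^2)$ to $\|PB^RQ-B^R\|_F^2$. The columns with $|k|>K_*$ contribute $O(K_*^{D-2\gamma})=O(R^{2\gamma}\min\{n,d\}^{-\beta})$. For $J$ large, both $K^DR^{D+2J}(\log n)^2$ and $R^{2\gamma}$ are $O(n^\epsilon)$. This proves the error bound.

\emph{Step 5: the norm constraint.} Since $\jb{K_*}\le\kappa/J^2$ and $\alpha>1/2$,
\[
\|\sQ\|\le\sqrt J\,\jb\kappa^\alpha\jb{K_*}^\alpha\le\jb\kappa^{2\alpha}.
\]
The matrix $\sP=\Lambda^{-1}P\Lambda$ has at most one nonzero entry per column and $O(R^D)$ per row. Each entry is $O(R^{\gamma+J+1}\kappa^{\gamma/2})$, because $\jb{j\xi_k+\ell}/\jb{k+\ell}\lesssim R^2$. For $J$ large, $R^{\gamma+J+D+1}=o(K^{1/4})$. Since $K\le\kappa$ and $\gamma/2+1/4<2\alpha$, we obtain $\|\sP\|\le\jb\kappa^{2\alpha}$ for large $n$.
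\end{proof}

Theorems \ref{thm:rough} and \ref{thm:ood} both follow from one estimate. It says that weights can beat $\psi$ only if some column of $P$ is much larger than $\|PB_d\|_F$.

\begin{lemma}\label{lem:sv}
Let $p_*=\max_k\|Pe_k\|$. For every $\theta$ and every $T$ in a smooth family,
\[
\mr_n(\theta;T)+\frac{p_*^2\|Q\|_F^2}{n}\gtrsim\psi(n,d).
\]
In particular, $\mr_n(\theta;T)\gtrsim\psi(n,d)$ if $\sP=I$.
\end{lemma}

\begin{proof}
Put $U=p_*^2\|Q\|_F^2$. After deleting the $i$ columns of lowest frequency from $P\Lambda^{-\gamma}$, the remainder has squared Hilbert--Schmidt norm $O(p_*^2i^{-\beta})$. Hence $s_{2i}(P\Lambda^{-\gamma})\lesssim p_*i^{-\gamma/D}$. Also $s_i(Q)\le i^{-1/2}\|Q\|_F$. Now use $s_{3i}(XY)\le s_{2i}(X)s_i(Y)$, \eqref{eq:band} and \eqref{eq:weyl} to obtain
\[
s_j(PB_dQ)\le C(U/j)^{1/2}s_j(B_d),\qquad 3\le j\le d.
\]
Let $j_0=\lceil4C^2U\rceil+3$. By \eqref{eq:floor}, $\mr_n+U/n\gtrsim j_0/n$, which suffices if $d<2j_0$. Otherwise, Mirsky's inequality $\|X-Y\|_F^2\ge\sum_j(s_j(X)-s_j(Y))^2$ \cite{mirsky} gives
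\[
\mr_n\ge\frac14\sum_{j=j_0}^{2j_0}s_j(B_d)^2\gtrsim j_0^{-\beta}.
\]
The first claim follows because $j_0/n+j_0^{-\beta}\ge n^{-1+D/(2\gamma)}$. If $\sP=I$, then $p_*=1\lesssim\|PB_d\|_F$, so $U/n\lesssim\mr_n$ by \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
For $\theta^\circ$ we have $P=I$, and $Q$ is a projection of rank $O(n\psi)$. The variance is thus $O(\psi)$. The bias vanishes if $\kappa\le n^{1/(2\gamma)}$. Otherwise it is at most $\mu^2\sum_{|k|>n^{1/(2\gamma)}}\jb k^{-2\gamma}\lesssim\psi$.

For the lower bound, let $b=\sup_{T\in\T_{\rm all}}\|PB_d\|_F$. It suffices to show that $p_*\lesssim b$. Indeed, \eqref{eq:risk} then gives $p_*^2\|Q\|_F^2/n\lesssim\sup_T\mr_n$, and we apply Lemma \ref{lem:sv} to $T=\Lambda^{-2}$.

Fix $|k|\le\kappa$, and let $\phi$ be $\jb k^{-1}\cos(k\cdot x)$ or $\jb k^{-1}\sin(k\cdot x)$. For $h\in\{\sin x_1,\cos x_1\}$, set
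\[
u_\tau=2+h+\tau(h')^2\phi,\qquad f=(1-\Delta)u_0=2+2h\in\mx_d.
\]
Let $\mathbf e$ be the first coordinate vector. Then $\nabla u_\tau=h'(\mathbf e+\tau v)$, where $v=2h''\phi\,\mathbf e+h'\nabla\phi$ satisfies $|v|\le3$. Define
\[
a^{-1}=I+\tau\big(v\mathbf e^T+\mathbf ev^T-v_1\mathbf e\mathbf e^T\big),\qquad V=u_0/u_\tau.
\]
These coefficients satisfy Assumption \ref{ass} for some $\tau>0$ depending only on $\mu$. They give $a\nabla u_\tau=\nabla u_0$ and $Vu_\tau=u_0$, so $Tf=u_\tau$. Consequently
\[
\|P\Pi\Lambda u_\tau\|=\|PB_d\Lambda^\alpha f\|\lesssim b.
\]
The same holds for $u_0$. Subtracting gives $\|P\Pi\Lambda((h')^2\phi)\|\lesssim b$. Adding the two choices of $h$ gives $\|P\Lambda\phi\|\lesssim b$. The two choices of $\phi$ now yield $\|Pe_k\|\lesssim b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
Equivariant weights have $Pe_k=p_ke_k$ and $Qe_k=q_ke_k$, with $p_k=q_k=0$ for $|k|>\kappa$. Thus
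\begin{equation}\label{eq:multbias}
\|PBQ-B\|_F^2=\sum_{k,\ell}\jb k^{-2\gamma}|\sigma(k,\ell)|^2\,|p_{k+\ell}q_k-1|^2.
\end{equation}

\emph{Item 1.} By hypothesis, $1/a$ has nonzero Fourier coefficients at some linearly independent $\ell_1,\dots,\ell_D$. For $\nu\in\Z_{\ge0}^D$, let $k(\nu)=\sum_i(\nu_i+\nu_*)\ell_i$, where $\nu_*$ is a large fixed integer. Write $|\nu|=\sum_i\nu_i$, so that $\jb{k(\nu)}\asymp1+|\nu|$. Lemma \ref{lem:symbol} with $J=1$ gives $|\sigma(k(\nu),\ell_i)|\gtrsim1$. Also $\sigma(k,0)\ge\mu^{-1}$ for all $k$. Setting $\ell_0=0$, we get from \eqref{eq:multbias}
\[
\me_n\gtrsim\sum_\nu(1+|\nu|)^{-2\gamma}\delta_\nu^2,\qquad \delta_\nu=\max_{0\le i\le D}|p_{k(\nu)+\ell_i}\,q_{k(\nu)}-1|.
\]

Consider the P\'olya urn path that starts at $\nu(0)=0$ and, at time $t$, increases coordinate $i$ by one with probability $(\nu_i(t)+1)/(t+D)$. By induction, $\nu(t)$ is uniform on the level $\{|\nu|=t\}$, which has $\asymp(1+t)^{D-1}$ points. By Cauchy--Schwarz,
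\[
\E\sum_{t<H}\delta_{\nu(t)}\lesssim\sum_{|\nu|<H}(1+|\nu|)^{1-D}\delta_\nu\lesssim\big(\me_nH^{2\gamma+2-D}\big)^{1/2}.
\]
Take $H=\lfloor c\,\me_n^{-1/(2\gamma+2-D)}\rfloor$, with $c$ so small that this expectation is at most $1/8$. If $H=0$, then $\me_n\gtrsim1$ and we are done. Otherwise, the sum along the path is at most $1/4$ with probability at least $1/2$. On this event, with $k_t=k(\nu(t))$, every $t<H$ satisfies
\[
|p_{k_0}q_{k_t}|=\frac{\prod_{s\le t}|p_{k_s}q_{k_s}|}{\prod_{s<t}|p_{k_{s+1}}q_{k_s}|}\ge\prod_{s\le t}(1-2\delta_{\nu(s)})\ge\frac12.
\]
Hence at least half of the points on each level $t<H$ have $|p_{k_0}q_{k(\nu)}|\ge1/2$. It follows that $|p_{k_0}|^2\|Q\|_F^2\gtrsim H^D$. In particular $k_0$ is resolved, and the diagonal entry at $k_0$ shows that $\|PB_d\|_F\gtrsim|p_{k_0}|$. The variance now gives
\[
\me_n\gtrsim H^D/n\gtrsim n^{-1}\me_n^{-D/(2\gamma+2-D)},
\]
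which rearranges to the claim.

\emph{Item 2.} Let $K=n^{1/(2\gamma+2)}$. For $|k|\le\kappa$, take $p_k=1/q_k=\max\{1,|k|/K\}^{\gamma/2}$. Since $1\le p_k\le\jb k^{\gamma/2}$ and $\gamma/2<2\alpha$, the norm constraint holds. Since $\gamma>D$, we have $\|Q\|_F^2\lesssim K^D$ and $\|P\Lambda^{-\gamma}\|_F\lesssim1$. By \eqref{eq:band}, the variance is $O(K^D/n)$.

If $k$ and $k+\ell$ are resolved, then
\[
|p_{k+\ell}q_k-1|\le(1+|\ell|/K)^{\gamma/2}-1\lesssim K^{-1}\jb\ell^{\gamma/2+1}.
\]
The left side vanishes when $|k|,|\ell|\le K/2$. The rapid decay of $\sigma$ in $\ell$ therefore bounds the resolved part of \eqref{eq:multbias} by $O(K^{D-2\gamma-2})=O(K^D/n)$. Finally, $B\Lambda^\gamma$ and $\Lambda^\gamma B$ are bounded, so $\|B-B_d\|_F^2\lesssim\|(I-\Pi)\Lambda^{-\gamma}\|_F^2\lesssim d^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ood}]
Let $G=\|P\|\,\|\Lambda^{-\alpha}Q\|$. Choose a rank-one map $A$ of norm one that sends a top left singular vector of $\Lambda^{-\alpha}Q$ to a top right singular vector of $P$. The task $T'=\Lambda^{-1}A$ has norm one from $L^2$ to $H^1$, and its normalized operator is $A\Lambda^{-\alpha}$. We have $\|PA\Lambda^{-\alpha}Q\|_F=G$ and $\|A\Lambda^{-\alpha}\|_F\le1$. By \eqref{eq:risk},
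\begin{equation}\label{eq:gain}
G\le1+\Err(\theta)^{1/2}.
\end{equation}

We may assume $\mr_n(\theta;T)\le\|B_d\|^2/4$, since otherwise $\mr_n\gtrsim1\ge\psi$. Then $\|PB_dQ\|\gtrsim1$. Put $Y=PS_d$. H\"older's inequality in the Fourier basis, applied to vectors $Y^*v$, gives $\|Y\Lambda^{-1}\|\le\|Y\|^{1-1/\gamma}\|Y\Lambda^{-\gamma}\|^{1/\gamma}$. Since $PB_dQ=(Y\Lambda^{-1})(\Lambda^{-\alpha}Q)$, we obtain
\[
1\lesssim\|P\|^{1-1/\gamma}\|PB_d\|^{1/\gamma}\|\Lambda^{-\alpha}Q\|=G\Big(\frac{\|PB_d\|}{\|P\|}\Big)^{1/\gamma}.
\]
Thus $p_*\le\|P\|\lesssim G^\gamma\|PB_d\|_F$. Lemma \ref{lem:sv} and \eqref{eq:risk} give $\psi\lesssim(1+G^{2\gamma})\mr_n$, and \eqref{eq:gain} proves the first claim.

For $\theta^\circ$, formula \eqref{eq:risk} gives
\[
\Err_n(\theta^\circ)\lesssim\sum_{|k|>n^{1/(2\gamma)}}\jb k^{-2\alpha}+n^{-1+D/(2\gamma)}\|\Lambda^{-\alpha}\|_F^2.
\]
This tends to zero because $\alpha>D/2$.
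\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erm}]
Write $\mr_n(\theta)=\E_{T\sim P_\T}\mr_n(\theta;T)$. By Lemma \ref{lem:uniform} in Appendix \ref{app}, with probability $1-O(1/n)$,
\begin{equation}\label{eq:oracle}
\mr_n(\widehat\theta)\le\min_{\|\theta\|\le M}\mr_n(\theta)+\frac2n.
\end{equation}
The in-domain bound follows from \eqref{eq:total} and Theorem \ref{thm:rate}.

Averaging Theorem \ref{thm:ood} over $T$ gives $(1+\Err(\widehat\theta))^\gamma\gtrsim\psi/\mr_n(\widehat\theta)$. In case 1, Theorem \ref{thm:mult} and \eqref{eq:oracle} bound this ratio below by a constant times
\[
\min\{d,n^{D/(2\gamma)}\}\,n^{-D/(2\gamma+2)},
\]
which diverges. In case 2, decrease $\delta$ so that $D/(2\gamma)+\delta\le1$. Then $\psi=n^{-\beta D/(2\gamma)}$, and the in-domain bound gives $\mr_n(\widehat\theta)/\psi\lesssim n^\epsilon(n^{-D/(2\gamma)}+n^{-\beta\delta})$. This tends to zero for small $\epsilon$.
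\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
A matrix $Y$ in the centralizer commutes with $\Lambda^2\Pi(\Lambda^2+tv)^{-1}\Pi$. Differentiating at $t=0$ shows that it commutes with $\Pi v\Pi\Lambda^{-2}$. Taking $v=1$, it commutes with $\Lambda^{-2}$, whose eigenvalue $1$ is simple. Hence $Ye_0=ce_0$ for some $c$. It also commutes with each $\Pi v\Pi$, and so with the truncated shifts $\Pi e^{\pm\mathrm ix_i}\Pi$. These shifts generate every resolved $e_k$ from $e_0$. Therefore $Y=cI$.

Now fix $d$, and consider any sequence of weights satisfying \eqref{eq:oracle}. Comparison with $P=Q=I$ shows that its risk tends to zero. On linear maps $\Psi$ defined on the span of the support of $B_d$, the quantity $(\E\|\Psi(B_d)\|_F^2)^{1/2}$ is a norm. Thus $PB_dQ\to B_d$ at every point of the support. In particular, $P$ and $Q$ are eventually invertible, and $Q^{-1}CQ\to C$ for every
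\[
C=B_d^{-1}B_d'=\Lambda^\alpha(T_d)^{-1}T_d'\Lambda^{-\alpha}.
\]
Rescale $(P,Q)$, without changing the predictor, so that $\|Q\|=1$. Every limit point of $Q$ commutes with all such $C$, and so equals $\pm I$. Along the same subsequence $P$ has the same limit. Hence $\Err\to0$.
\end{proof}

\section{Conclusion}
On a fine mesh, one linear attention head can use high frequencies to answer low-frequency queries. This gives the optimal exponent for smooth elliptic equations. It also limits what task diversity can guarantee. The centralizer condition identifies the weights that are exact for infinite prompts, while at finite prompt length the risk can favor inexact weights with a large OOD error.

Several questions remain. We have not shown that $d=n^{D/(2\gamma+2)}$ is the first resolution at which OOD generalization fails. Our results concern risk minimizers, and we do not know whether gradient descent finds weights like \eqref{eq:weights}. It would also be useful to treat general domains with boundary, and to find the exponents for coefficients of a given finite smoothness.

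\appendix
\section{Auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:symbol}]
We use the standard WKB construction. By elliptic regularity, $T$ is bounded on each $H^r$, uniformly over $\T$. This already gives the first estimate for $k=0$.

For $k\ne0$, write $k=\omega/t$ with $|\omega|=1$ and $0<t\le1$. For smooth $b$,
\[
L(e_kb)=t^{-2}e_k\big(a_\omega b+tL_\omega b+t^2Lb\big),
\]
where $a_\omega=\omega^Ta\omega$ and $L_\omega b=-\mathrm i\big(\omega\cdot a\nabla b+\nabla\cdot(b\,a\omega)\big)$. Define
\[
b_{-1}=0,\qquad b_0=1/a_\omega,\qquad b_j=-(L_\omega b_{j-1}+Lb_{j-2})/a_\omega\quad(j\ge1).
\]
Each $b_j$ is independent of $t$ and is bounded in every $C^r$, uniformly in $T$ and $\omega$. With $J'=J+2r+2$, the recursion gives
\[
L\Big(t^2e_k\sum_{j<J'}t^jb_j\Big)=e_k(1+t^{J'}\rho),
\]
where $\rho$ obeys uniform bounds of the same kind.

Since $\|T(e_k\rho)\|_{H^r}\lesssim t^{-r}$, the Fourier coefficient of $T(e_k\rho)$ at $k+\ell$ is $O(t^{-r}\jb{k+\ell}^{-r})=O(t^{-2r}\jb\ell^{-r})$. Applying $T$ to the last display therefore yields
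\begin{equation}\label{eq:wkb}
t^{-2}\,\widehat{Te_k}(k+\ell)=\sum_{j<J}t^j\,\widehat{b_j}(\ell)+O(t^J\jb\ell^{-r}),\qquad |\widehat{b_j}(\ell)|\lesssim\jb\ell^{-r},
\end{equation}
for every $r$. The entry $\sigma(k,\ell)$ is the left side of this expansion multiplied by
\[
\chi(t)=t^2\jb k\jb{k+\ell}=(1+t^2)^{1/2}\big(1+2t\,\omega\cdot\ell+t^2\jb\ell^2\big)^{1/2}.
\]
Since $\chi(t)\lesssim\jb\ell$, the first estimate follows.

The function $\chi$ is holomorphic and uniformly bounded on $|t|\le1/(4\jb\ell)$, and $\chi(0)=1$. By Cauchy's estimates,
\[
\chi(t)=\sum_{j<J}\chi_jt^j+O\big((t\jb\ell)^J\big),\qquad |\chi_j|\lesssim\jb\ell^j,
\]
for $0<t\le1/(8\jb\ell)$. The same expansion holds for the remaining $t\le1$, because there $\chi(t)$ and each $\chi_jt^j$ are themselves $O((t\jb\ell)^J)$. Multiply it by \eqref{eq:wkb} with $r\ge J$, and let $\pi_{\omega,\ell}$ consist of the terms of degree less than $J$. The error is $O(t^J)$, and $\pi_{\omega,\ell}(0)=\widehat{b_0}(\ell)$.
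\end{proof}

\begin{lemma}\label{lem:uniform}
Under the conditions in \eqref{eq:erm}, $\sup_{\|\theta\|\le M}|\mr_{n,N}(\theta)-\mr_n(\theta)|\le1/n$ with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
The loss on one prompt is $\|\Phi_\theta W\|^2$, where $W=\big((B_dX_n)\otimes z_{n+1},\,B_dz_{n+1}\big)$ and $\Phi_\theta$ is the linear map $(Y\otimes z,u)\mapsto PYQz-u$. Since $2\alpha>D$, we have $\jb\kappa\le M$ and $d\lesssim M$. On the ball $\|\theta\|\le M$ it follows that $\|P\|\le M^2$ and $\|Q\|\le M$, and hence
\[
\|\Phi_\theta\|_F^2=\|P\|_F^2\|Q\|_F^2+d\lesssim M^8.
\]
The bound $\|B_dX_n\|_F\lesssim\operatorname{Tr}X_n$ and Gaussian moments give $\E\|W\|^4\lesssim d^6\lesssim M^6$. Therefore
\[
\E\sup_{\|\theta\|\le M}|\mr_{n,N}(\theta)-\mr_n(\theta)|\lesssim M^8\,\E\Big\|\frac1N\sum_{i=1}^NW_iW_i^T-\E WW^T\Big\|_F\lesssim\frac{M^{11}}{\sqrt N}\le\frac1{n^2}.
\]
Markov's inequality completes the proof.
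\end{proof}

\end{document}
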